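# Kernel Identification of IIR Nonlinear Systems Without Exponential Stability: The Critical Forgetting Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bai, Tempo and Liu established convergence in probability of the kernel estimate for infinite impulse response (IIR) nonlinear systems of order $n$ that forget their initial conditions exponentially fast. We show that, under the same bandwidth conditions, uniform forgetting at a rate $\rho(k)=O(k^{-1/(2n)})$ is enough. We assume an iid input and an iid sub-Gaussian noise and, near the point of interest, a continuous nonlinearity and a steady-state density bounded above and away from zero. The condition is exact among rates with $\inf_k\rho(2k)/\rho(k)>0$: whenever it fails, the estimate fails for some admissible bandwidth and some Lipschitz system that forgets at the rate $\rho$. We also prove an exponential error bound. For Lipschitz systems with $\rho(k)=k^{-\beta}$, the pointwise minimax rate in probability from $N$ samples is shown to be $N^{-\min\{\beta,1/(2n+2)\}}$.**

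***Index Terms*—Incremental stability, kernel method, minimax rate, nonlinear system identification.**

## I. Introduction

When nothing is known about the structure of a nonlinear system, a natural way to identify it is to average the outputs observed near each point of interest. This is the kernel method. For a static system, the input decides where the observations fall. For an IIR system, the unknown dynamics decide as well, so one needs conditions on the system under which enough data arrive near the point.

Bai, Tempo and Liu [4] gave such a condition. For a system of order $n$ in steady state, their main theorem states that the kernel estimate converges in probability if the system is exponentially input-to-output stable and the bandwidth $r$ satisfies
$$r\to0,\qquad Nr^{2n}\to\infty. \tag{1}$$
They observed that exponential stability is not necessary, and asked what is.

Later work falls into three groups. The first proves almost sure convergence of recursive, local linear and more general kernel estimates through ergodic properties of the regressor [16]–[18].

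The second treats general time series under strong mixing [8], near epoch dependence [10], or conditions on predictive densities [15]. The notion closest to stability is the $\tilde\phi$-dependence of Dedecker and Prieur. For density estimation in dimension $d$ with smoothness $s$, Ragache and Wintenberger [11] obtain the optimal pointwise rate when these coefficients are $O(k^{-\beta})$ with $\beta>1+2/d+1/s$, under a further condition on the joint laws.

The third group gives finite-sample bounds. Least squares estimates are analyzed under exponential incremental stability or mixing in [19], and under uniform geometric ergodicity in [9]. Delattre and Gaïffas [6] bound the error of a kernel estimate by the random number of nearby observations, and use $\beta$-mixing to control that number. We know of no earlier result that determines the forgetting rate needed under (1).

In this paper we determine that rate. Suppose that two solutions driven by the same input and noise are within $\rho(k)$ of each other after $k$ steps. Under the noise and local density assumptions of Section II, we prove the following.

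- If $\rho(k)=O(k^{-1/(2n)})$, a rate that is not even square summable, then (1) gives convergence at continuity points of the nonlinearity. The error obeys an exponential bound of the same form as for independent data. Neither a steady-state start nor a noise density is needed.
- If $\inf_k\rho(2k)/\rho(k)>0$ and $\rho(k)$ is not $O(k^{-1/(2n)})$, convergence fails for some Lipschitz system with this rate and some bandwidth satisfying (1). This answers the question of [4] for classes of systems defined by such a rate.
- For Lipschitz systems with $\rho(k)=k^{-\beta}$, the kernel method attains the pointwise rate $N^{-\min\{\beta,1/(2n+2)\}}$ in probability, and no estimator does better over the class.

Section II states the assumptions and counts the visits to a small cube. Section III contains the main results. The examples in Section IV prove the negative statements, and Section V discusses what remains open.

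## II. Preliminaries

The system under study is
$$y(k)=f(\phi(k))+v(k),\qquad k=1,2,\ldots, \tag{2}$$
where $f$ is measurable and unknown, and
$$\phi(k)=(y(k-1),\ldots,y(k-n),u(k-1),\ldots,u(k-n)).$$
The input $u(\cdot)$ and the noise $v(\cdot)$ are iid sequences, independent of each other and of $\phi(1)$. For some $\sigma>0$, the noise satisfies $\mathbf Ee^{\lambda v(k)}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. Every bounded noise of zero mean qualifies.

The regressor $\phi(k)$ is a Markov chain. Let $\xi(k,z)$ be the regressor reached from $z$ in $k$ steps, and let $P^k(z,\cdot)$ be its law. We use the maximum norm, and $B(x,s)$ is the closed cube of center $x$ and radius $s$.

A kernel is a measurable function on $\mathbb R^{2n}$ such that
$$\kappa\mathbf 1_{B(b,a)}\le K\le\mathbf 1_{B(0,A)} \tag{3}$$
for some $\kappa,a,A>0$ and some point $b$. Up to a constant factor, which does not affect the estimate, this includes all kernels of [4].

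*Assumption II.1:* There is a Borel set $\mathcal Z$ that contains $\phi(1)$, satisfies $P^1(z,\mathcal Z)=1$ for $z\in\mathcal Z$, and carries an invariant (steady-state) law $\mu$. There are also nonnegative nonincreasing sequences $\rho(k)\to0$ and $\pi(k)$, with $\Pi=\sum_{k\ge1}\pi(k)<\infty$, such that the following holds. For $z,z'\in\mathcal Z$ and $k\ge n$, the vectors $\xi(k,z)$ and $\xi(k,z')$ can be coupled so that, with probability at least $1-\pi(k)$, their input parts agree and
$$\|\xi(k,z)-\xi(k,z')\|\le\rho(k). \tag{4}$$

*Assumption II.2:* On some cube $B(x_0,3R)$, the law $\mu$ has a density $q$ with $0<q_-\le q\le q_+<\infty$.

We call the system *$\rho$-stable on $\mathcal Z$* if (4) holds for $z,z'\in\mathcal Z$ and $k\ge n$ whenever both solutions are driven by the same admissible input and noise sequences. This gives the required coupling with $\pi=0$. Three remarks relate the assumptions to earlier ones.

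1) The systems of [4] are $\rho$-stable with $\rho(k)=C\lambda^k$, $\lambda<1$. Take for $\mathcal Z$ the closure of the set of reachable regressors, which is bounded, and note that the input parts agree after $n$ steps. Assumption II.2 holds at every point where $q$ is positive and continuous, and this continuity is used in the proof in [4].

2) Uniformly geometrically ergodic regressors satisfy Assumption II.1 with $\rho=0$.

3) We use no conditional densities. They appear in [4, Lemma II.2], but need not exist. For instance, let $y(k)=y(k-1)/2+v(k)$, where $v(k)$ is the sum of two independent random signs. The steady-state density of the output is triangular, while its law given an earlier regressor is discrete; compare [2].

The exponent $1/(2n)$ has a simple interpretation. A cube of radius $s$ is visited about once in $s^{-2n}$ steps. It should therefore suffice to forget the past to within $s$ during that time. To make this precise, define
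$$\bar\rho(m)=\Big(\frac1m\sum_{k=1}^m\rho(k)^n\Big)^{1/n},\qquad T(s)=\min\{m\in\mathbb N: ms^{2n}\ge1,\ \bar\rho(m)\le s/2\}.$$
The sequence $\bar\rho$ is nonincreasing, tends to zero and dominates $\rho$. Fix $k_0\ge n$ with $\rho(k_0)\le R$.

*Lemma II.1:* Let Assumptions II.1 and II.2 hold, and let $B=B(x,s)$ with $x\in B(x_0,R)$ and $0<s\le R$. For $z\in\mathcal Z$ and $k\ge k_0$,
$$4^nq_-s^n(s-\rho(k))_+^n-\pi(k)\le P^k(z,B)\le4^nq_+s^n(s+\rho(k))^n+\pi(k).$$

*Proof:* Obtain $B^\pm$ from $B$ by changing the radius to $s\pm\rho(k)$ in the $n$ output coordinates only. A negative radius gives the empty set. For every $z'\in\mathcal Z$, the coupling yields
$$P^k(z',B^-)-\pi(k)\le P^k(z,B)\le P^k(z',B^+)+\pi(k).$$
Integrate over $z'$ with respect to $\mu$, and use invariance and $B^\pm\subset B(x_0,3R)$. □

The next proof applies the Paley–Zygmund inequality on successive blocks, in the spirit of the small-ball method of [12].

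*Lemma II.2:* In the setting of Lemma II.1, there is $c_1>0$, depending only on $n,q_-,q_+,k_0$ and $\Pi$, such that for all $N$
$$\mathrm{Prob}\Big\{\sum_{k=1}^N\mathbf 1_B(\phi(k))<c_1Ns^{2n}\Big\}\le2e^{-c_1N/T(s)}.$$

*Proof:* Let $C_0=\lceil\max\{k_0,\Pi/q_-\}\rceil$ and $m=C_0T(s)$. For $k\ge m$ we have $\rho(k)\le s/2$ and $\pi(k)\le\Pi/m\le q_-s^{2n}$. Lemma II.1 then gives
$$P^k(z,B)\ge q_-s^{2n},\qquad k\ge m. \tag{5}$$
The upper bound of that lemma and Minkowski's inequality give
$$\sum_{k=0}^{m-1}P^k(z,B)\le k_0+\Pi+4^nq_+s^nm(s+\bar\rho(m))^n\le C_1ms^{2n}, \tag{6}$$
where $C_1=k_0+\Pi+6^nq_+$.

Start the chain at any $z\in\mathcal Z$, and let $V$ count its visits to $B$ at steps $m,\ldots,2m-1$. By (5), $\mathbf EV\ge q_-ms^{2n}$. Conditioning on the earlier of two visits and using (6) gives $\mathbf EV^2\le2C_1ms^{2n}\,\mathbf EV$. Hence
$$\mathrm{Prob}\{V\ge q_-ms^{2n}/2\}\ge\frac{(\mathbf EV)^2}{4\mathbf EV^2}\ge p:=\frac{q_-}{8C_1}.$$

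The record contains $J=\lfloor N/(2m)\rfloor$ consecutive blocks of length $2m$. By the Markov property, the number of blocks with at least $q_-ms^{2n}/2$ visits stochastically dominates a binomial variable with parameters $J$ and $p$. By Chernoff's bound, this number is at least $pJ/2$ outside an event of probability $e^{-pJ/8}$.

If $J\ge1$, then $J\ge N/(4m)$, and the claim follows with $c_1=\min\{pq_-/16,\ p/(32C_0)\}$. If $J=0$, the asserted bound exceeds one. □

## III. The Kernel Method and Its Convergence Threshold

Put $K_k(x)=K((x-\phi(k))/r)$ and $S_N(x)=\sum_{k=1}^NK_k(x)$. The estimate of [4] is
$$\hat f_N(x)=\frac1{S_N(x)}\sum_{k=1}^NK_k(x)y(k).$$
If $S_N(x)=0$, the estimate is undefined and its error is counted as infinite. Let $\omega(x,h)=\sup_{z\in B(x,h)}|f(z)-f(x)|$.

*Theorem III.1:* Let (2) satisfy Assumptions II.1 and II.2, let $K$ satisfy (3), and put $D=B(x_0,R/2)$. There is $c>0$, depending only on $c_1,n,\kappa,a$ and $\sigma$, such that for $x\in D$, $Ar\le R/2$, $t>0$ and all $N$
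$$\mathrm{Prob}\{|\hat f_N(x)-f(x)|>\omega(x,Ar)+t\}\le2e^{-cN/T(ar)}+2e^{-cNr^{2n}t^2}. \tag{7}$$
Moreover, the following statements hold.

1) If (1) holds and $\bar\rho(N)/r\to0$, then $\hat f_N(x)\to f(x)$ in probability at every $x\in D$ where $f$ is continuous.

2) If $K$ is Lipschitz, $r\to0$ and $N/(T(ar)\log N)\to\infty$, then there is a constant $C$ such that, almost surely for all large $N$,
$$|\hat f_N(x)-f(x)|\le\omega(x,Ar)+C\sqrt{\frac{\log N}{Nr^{2n}}}\qquad\text{for all }x\in D.$$

3) If $\rho(k)=O(k^{-1/(2n)})$, then $T(ar)=O(r^{-2n})$. The bandwidth conditions in 1) then reduce to (1), and those in 2) reduce to $r\to0$ and $Nr^{2n}/\log N\to\infty$.

*Proof:* As in [6], we treat the noise and the number of visits separately. Let $M_N(x)=\sum_kK_k(x)v(k)$. Whenever $S_N(x)>0$,
$$|\hat f_N(x)-f(x)|\le\omega(x,Ar)+|M_N(x)|/S_N(x). \tag{8}$$
We have $K_k(x)\ge\kappa$ when $\phi(k)\in B(x-rb,ar)$. Since $\|b\|+a\le A$, Lemma II.2 applies to this cube. With $s_N=\kappa c_1N(ar)^{2n}$, it gives
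$$\mathrm{Prob}\{S_N(x)<s_N\}\le2e^{-c_1N/T(ar)}. \tag{9}$$

For the noise we use the standard argument for martingale ratios [5]. The weight $K_k$ is determined before $v(k)$ is drawn, and $K_k^2\le K_k$. Thus $\mathbf E\exp(\lambda M_N-\lambda^2\sigma^2S_N/2)\le1$. Markov's inequality with $\lambda=\pm t/\sigma^2$ yields
$$\mathrm{Prob}\{|M_N|>tS_N,\ S_N\ge s_N\}\le2e^{-t^2s_N/(2\sigma^2)}. \tag{10}$$
Together, (8)–(10) prove (7).

For 1), fix a positive integer $l$. Since $m\bar\rho(m)^n$ is nondecreasing, $\bar\rho(\lceil N/l\rceil)\le l^{1/n}\bar\rho(N)=o(r)$. With (1), this shows that $T(ar)\le\lceil N/l\rceil$ for large $N$. As $l$ is arbitrary, $N/T(ar)\to\infty$, and (7) gives the claim.

For 2), choose $O(N^{6n})$ grid points in $D$ so that every point of $D$ is within $N^{-3}$ of one of them. Let $t=C'(\log N/(Nr^{2n}))^{1/2}$ with $C'$ large. By (9), (10) and the Borel–Cantelli lemma, almost surely for all large $N$, we have $S_N\ge s_N$ and $|M_N|\le tS_N$ on the grid.

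Since $T(ar)\ge(ar)^{-2n}$, the hypothesis implies that $t\to0$, that $ts_N\to\infty$, and that $r\ge1/N$ eventually. Moving to the nearest grid point changes each weight by $O(N^{-2})$. It therefore changes $S_N$ by $O(1/N)$, and $M_N$ by $O(N^{-2}\sum_k|v(k)|)=O(1/N)$ almost surely. Hence $S_N>0$ and $|M_N|\le2tS_N$ throughout $D$ for large $N$, and (8) applies.

For 3), observe that for $0<\alpha\le1/(2n)$,
$$\rho(k)\le Ck^{-\alpha}\text{ for all }k\quad\Longrightarrow\quad\bar\rho(m)\le2^{1/n}Cm^{-\alpha},\quad T(s)=O(s^{-1/\alpha})\text{ as }s\to0. \tag{11}$$
Take $\alpha=1/(2n)$. □

Part 3) contains the main theorem of [4]. For the converse, call $\rho$ *regular* if it is positive and nonincreasing, tends to zero, and satisfies
$$\rho(2k)\ge\gamma\rho(k)\quad\text{for some }\gamma>0\text{ and all }k. \tag{12}$$
Polynomial and logarithmic rates are regular.

*Theorem III.2:* Let $n\ge1$, let $\rho$ be regular, and let $r=r_N$ satisfy (1) and $\limsup_N\rho(N)/r_N=\infty$. There is a system (2), not depending on $N$, with the following properties.

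1) The function $f$ is bounded and globally Lipschitz. The input is bounded and has a bounded density. The noise is bounded and symmetric.

2) The system is $\rho$-stable on $\mathbb R^{2n}$.

3) It has a bounded steady-state density that equals a positive constant on a nonempty open set.

4) In steady state, $\limsup_N\mathrm{Prob}\{S_N(x)=0\}=1$ for every $x\in\mathbb R^{2n}$ and every kernel (3).

The system is constructed in Example 3 of Section IV. The two theorems locate the threshold.

*Corollary III.1:* Fix $n\ge1$, a kernel (3) and a regular rate $\rho$. The following are equivalent.

a) $\rho(k)=O(k^{-1/(2n)})$.

b) For every $\rho$-stable system (2) in steady state, with Lipschitz $f$ and bounded input and noise, and every bandwidth satisfying (1), $\hat f_N(x)\to f(x)$ in probability at each point where the steady-state density is continuous and positive.

*Proof:* Theorem III.1 shows that a) implies b). If a) fails, then $b_N=N^{1/(2n)}\rho(N)$ is unbounded. Put
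$$r_N=N^{-1/(2n)}\min\Big\{\log(N+1),\ \max_{k\le N}b_k^{1/2}\Big\}.$$
Then (1) holds, and $\rho(N)/r_N\to\infty$ along the indices at which $b_N$ reaches a new maximum. By Theorem III.2, b) fails. □

Slow forgetting limits all other estimators as well. Fix $\beta>0$, $L\ge4$, $\sigma\ge2$, $0<R\le1/6$, $0<q_-\le14^{-n}$ and $q_+\ge1$. Let $\mathcal S_\beta$ consist of the systems (2), together with their input laws, noise laws and initial conditions, such that

- $f$ is $L$-Lipschitz and the noise is sub-Gaussian with parameter $\sigma$;
- the system is $\rho$-stable on $\mathbb R^{2n}$ with $\rho(k)=k^{-\beta}$;
- there is a steady-state law satisfying Assumption II.2 at $x_0=0$.

*Theorem III.3:* Let $\alpha=\min\{\beta,1/(2n+2)\}$, and fix a kernel (3). There is $c>0$ with the following properties.

1) For every system in $\mathcal S_\beta$ and every $r\le\min\{1,R/(2A)\}$,
$$\mathrm{Prob}\{|\hat f_N(0)-f(0)|>(LA+1)r\}\le4e^{-cNr^{1/\alpha}}.$$

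2) For all large $N$, every estimator of $f(0)$ based on $\phi(1)$ and $\{u(k),y(k)\}_{k=1}^N$ has an error of at least $cN^{-\alpha}$, with probability at least $1/4$, for some system in $\mathcal S_\beta$.

*Proof:* For 1), use (11) and take $t=r$ in (7). Part 2) follows from Examples 1 and 2 below, which give the lower bounds $cN^{-\beta}$ and $cN^{-1/(2n+2)}$. □

Thus a bandwidth $r=CN^{-\alpha}$, with $C$ large, gives the optimal order of error at any prescribed confidence level.

## IV. Examples

Examples 1 and 3 have the form
$$y(k)=g(y(k-n),u(k-n))+v(k). \tag{13}$$
Such a system interleaves $n$ copies of the first-order recursion
$$y_{k+1}=g(y_k,u_k)+v_k. \tag{14}$$
We use two consequences of this structure.

- If $\nu$ is invariant for (14), then the product of $n$ copies of $\nu$ and $n$ copies of the input law is a steady-state law of (13).
- Suppose that the range of $g$ has diameter at most $\Delta_0$. Suppose also that a nonincreasing sequence $\Delta_k$ bounds the distance after $k$ steps between equally driven solutions of (14) that start within $\Delta_0$ of each other. Then (13) satisfies
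$$\|\xi(k,z)-\xi(k,z')\|\le\Delta_{\lfloor k/n\rfloor-1},\qquad k\ge n,\quad z,z'\in\mathbb R^{2n}. \tag{15}$$

A *$d$-cell* is an interval $[id,(i+1)d]$ with $i\in\mathbb Z$. A map is *$d$-cellular* if it takes each $d$-cell isometrically onto a $d$-cell. Such maps are closed under composition and preserve the distance to $d\mathbb Z$. They are also $d'$-cellular whenever $d/d'$ is an integer. The basic case is the folding map $W_d(y)=\mathrm{dist}(y,2d\mathbb Z)$.

*Example 1 (memory at one scale):* Let $d=c_0N^{-\beta}$ with $c_0\le1/3$, let $\epsilon=1/(8N)$, and let $l=\lceil1/d\rceil$. The noise is uniform on $\{id:|i|\le l\}$. The input is uniform on $[-1,1]$ with probability $1-\epsilon$, and uniform on $[2,3]$ otherwise. Define
$$g(y,u)=\begin{cases}(1-\epsilon)W_d(y),&u\le1,\\ d-\epsilon d(3-u)_+,&u\ge2,\end{cases}$$
and interpolate linearly in $u$ on $[1,2]$.

If $y$ is uniform on $[-ld,(l+1)d]$, then $g(y,u)$ is uniform on $[0,d]$. This law of $y$ is therefore invariant. We may take $\Delta_k=d(1-\epsilon)^k$, so the right side of (15) is at most $2de^{-k/(8nN)}$.

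Let $\chi$ be the increasing homeomorphism that satisfies $\chi(y+d)=\chi(y)+d$, is the identity on $[d/4,3d/4]$, sends $-d/8$ to $0$, and is linear on $[-d/4,-d/8]$ and on $[-d/8,d/4]$. Its slopes are $1$, $2$ and $2/3$. Define a second system by
$$\tilde g(y,u)=\chi(g(\chi^{-1}(y),u)).$$
Since the noise lies in $d\mathbb Z$, the solutions of this system are the sequences $\chi(y(k))$.

For small $c_0$, depending only on $n$ and $\beta$, we have $4de^{-k/(8nN)}\le k^{-\beta}$ for all $k$. Both nonlinearities are $4$-Lipschitz, and $|v|\le4/3$. On $[-1/2,1/2]$, both steady-state output densities lie in $[1/6,3/4]$, and the input density lies in $[7/16,1/2]$. Hence both systems belong to $\mathcal S_\beta$.

Start both with all initial outputs equal to $d/2$ and all initial inputs equal to zero. With probability at least $7/8$, none of the first $N$ inputs exceeds one. In that case the distance of the output to $d/2+d\mathbb Z$ grows by at most $\epsilon d$ per step, so it never exceeds $d/8$. Then $\chi(y(k))=y(k)$ for $k\le N$, and the two records coincide. However,
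$$g(0,0)=0,\qquad\tilde g(0,0)\ge\chi(0)=d/12.$$
Every estimator thus errs by at least $d/24$, with probability at least $7/16$, for one of the two systems.

*Example 2 (the effect of noise):* This is the classical two-point argument [13], [14]. Let the noise be standard normal and the input uniform on $[-1,1]$, and let $\phi(1)=0$. With $h=N^{-1/(2n+2)}$, compare $f_0=0$ and $f_1(z)=(h-\|z\|)_+/2$.

Both systems satisfy (4) with the bound $h2^{-\lfloor k/n\rfloor}$, which is at most $k^{-\beta}$ for all $k$ when $N$ is large. Letting the initial time tend to $-\infty$ gives a steady state. Its density is a mixture of $n$-step transition densities. On $B(0,1/2)$, each of these is $2^{-n}$ times a product of $n$ standard normal densities evaluated in $[-1,1]$. Both systems therefore belong to $\mathcal S_\beta$.

The Kullback–Leibler divergence between the two records is
$$\frac12\sum_{k=1}^N\mathbf E_{f_0}f_1(\phi(k))^2\le\frac{h^2}8(n+Nh^{2n})\le\frac14$$
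for large $N$. By Pinsker's inequality, their total variation distance is less than $1/2$. Every estimator thus errs by at least $h/4$, with probability at least $1/4$, for one of the two systems. Theorem III.3 is now proved.

*Example 3 (memory at infinitely many scales):* The system of Example 1 depends on $N$. For Theorem III.2, a single Lipschitz system must remember its position within a cell at infinitely many scales. We obtain it by producing all contraction through folding. Random folds were studied in [1]. The inductive choice of widely separated scales is in the spirit of [3], and arithmetic obstructions to hitting small balls appear in [7].

*Scales.* Take odd integers $m_1=41,m_2,\ldots$ and integers $l_1,l_2,\ldots$ with
$$m_{j+1}\ge2m_j,\qquad l_j\ge m_j. \tag{16}$$
Set $\delta_0=1/2$, $\delta_j=\delta_{j-1}/((m_j+2)l_j)$ and $\lambda_j=m_j/(m_j+2)$. For $j\ge0$, let
$$\Lambda_j=\prod_{i>j}\lambda_i,\qquad\epsilon_j=1-\Lambda_j,\qquad d_j=\Lambda_j\delta_j,\qquad\eta_j=\sum_{i>j}m_i\delta_i.$$
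Comparison with geometric series gives
$$\frac1{m_{j+1}}\le\epsilon_j\le\frac4{m_{j+1}},\qquad\eta_j\le2m_{j+1}\delta_{j+1}\le\frac{2\delta_j}{m_{j+1}}. \tag{17}$$
In particular, $\Lambda_j>0.9$ and $\eta_0\le1/41$. The ratios $d_{j-1}/d_j=m_jl_j$ and $\Lambda_j/d_j$ are integers.

*Folds and noise.* Let $Z_j$ be continuous with $Z_j(0)=0$, with slope $-1$ on the cells $[\delta_j,2\delta_j]+(m_j+2)\delta_j\mathbb Z$, and with slope $1$ elsewhere. Let $w_1,w_2,\ldots$ be independent, with $w_j$ uniform on the $m_j$ points $i\delta_j$, $|i|\le(m_j-1)/2$. Define
$$\Psi_0(t)=t,\qquad\Psi_j(t)=Z_j(\Psi_{j-1}(t))+w_j.$$
The map $\Psi_j$ is $\delta_j$-cellular. Since $|Z_j(t)-\lambda_jt|\le2\delta_j$, we have $|\Psi_j-\lambda_j\Psi_{j-1}|\le m_j\delta_j$. Hence $\Lambda_j\Psi_j$ converges uniformly to a limit $\Psi$, and
$$|\Psi(t)-\Lambda_j\Psi_j(t)|\le\eta_j,\qquad j\ge0. \tag{18}$$

For $s\in\delta_{j-1}\mathbb Z$, we have $Z_j(t+s)=Z_j(t)+\lambda_js$ and $\lambda_js\in\delta_j\mathbb Z$. Each shift can therefore be moved through all later folds, which gives
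$$\Psi(t)=G(t)+v,\qquad v=\sum_{j\ge1}\Lambda_jw_j,\qquad G(t+1)=G(t)+\Lambda_0. \tag{19}$$
Here $G=\lim_jZ_j\circ\cdots\circ Z_1$ is deterministic and $1$-Lipschitz. We give the noise the law of $v$, which is bounded and symmetric.

*Input.* Put $\Lambda_{-1}=0$. For $j\ge0$, the interval $[\Lambda_{j-1},\Lambda_j]$ is a union of $d_j$-cells, which we call the *tiles of generation $j$*. The tiles cover $[0,1)$. A tile $[t_0,t_0+d]$ contains two *labels*,
$$t_0+[d/8,3d/8]\qquad\text{and}\qquad t_0+[5d/8,7d/8].$$
The input has density $2$ on the union of all labels. On the first and second label, respectively, set
$$\Phi(y,u)=t_0+W_d(y)\qquad\text{and}\qquad\Phi(y,u)=t_0+d-W_d(y).$$
Interpolate linearly in $u$ between consecutive labels. Let $\Phi$ be constant in $u$ to the left of all labels, and put $\Phi=1$ for $u\ge1$.

Then $\Phi$ takes values in $[0,1]$ and is $1$-Lipschitz in $y$. It is $8$-Lipschitz in $u$. Indeed, it changes by at most $d$ over the gap $d/4$ inside a tile, and by at most $d+d'$ over the gap $(d+d')/8$ between adjacent tiles of lengths $d$ and $d'$.

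The system is (13) with $g(y,u)=G(\Phi(y,u))$, which is bounded and Lipschitz.

*Lemma IV.1:* Let $\nu$ be the law of $\Psi(t)$, where $t$ is uniform on $[0,1]$ and independent of the $w_j$. Then $\nu$ is invariant for (14) and is uniform modulo $2d_j$ for every $j$. Its density is at most $1/\Lambda_0$, with equality on $(\eta_0,\Lambda_0-\eta_0)$.

*Proof:* Among any $m_j$ consecutive $\delta_j$-cells, $Z_j$ covers one three times and the others once. After averaging over $w_j$, the map $Z_j+w_j$ therefore sends Lebesgue measure to $1/\lambda_j$ times Lebesgue measure. For continuous $\psi$ of compact support, induction gives
$$\mathbf E\int\psi(\Lambda_j\Psi_j(t))\,dt=\Lambda_0^{-1}\int\psi(t)\,dt.$$
By dominated convergence, the same identity holds with $\Psi$ in place of $\Lambda_j\Psi_j$.

In view of (19), this says that the translates of $\nu$ by $\Lambda_0\mathbb Z$ add up to $1/\Lambda_0$ times Lebesgue measure. Thus $\nu$ has density at most $1/\Lambda_0$. It is also uniform modulo $\Lambda_0=2d_0$, and hence modulo each $2d_j$. By (18) with $j=0$, its support lies in $[-\eta_0,\Lambda_0+\eta_0]$. No other translate meets $(\eta_0,\Lambda_0-\eta_0)$, which gives the stated equality.

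Finally, let $y$ have law $\nu$. Each $W_{d_j}(y)$ is uniform on $[0,d_j]$, and the input selects each tile with probability equal to its length. So $\Phi(y,u)$ is uniform on $[0,1]$, and $g(y,u)+v$ has law $\nu$. □

*Lemma IV.2:* Suppose that integers $N_j$ and positive numbers $h_j$ satisfy
$$N_j/m_{j+1}\to0,\qquad N_j\delta_j^2\ge m_j,\qquad h_j/\delta_j\to0. \tag{20}$$
Start (14) with $y_0$ of law $\nu$. Then, for every real $y^*$,
$$\mathrm{Prob}\Big\{\min_{0\le k\le N_j}|y_k-y^*|\le h_j\Big\}\to0.$$

*Proof:* Write $N,d,\epsilon,\eta$ for $N_j,d_j,\epsilon_j,\eta_j$, and let $\theta(y)=\mathrm{dist}(y,d\mathbb Z)$. By Lemma IV.1, $\theta(y_0)/d$ is uniform on $[0,1/2]$.

With probability at least $1-N\epsilon\to1$, all of $u_0,\ldots,u_{N-1}$ lie in tiles of generation at most $j$. We condition on this event throughout. The inputs remain iid and independent of $y_0$ and the noise, and every map $\Phi(\cdot,u_k)$ is $d$-cellular. The rest of the proof has three steps.

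1) *Comparison with a cellular system.* Let $\Gamma_k(t)=\Lambda_j\Psi_j(t/\Lambda_j)$, where $\Psi_j$ is formed from the variables $w_i$ that generate $v_k$. This map is $d$-cellular. With $t_k=\Phi(y_k,u_k)$, inequality (18) reads
$$|y_{k+1}-\Gamma_k((1-\epsilon)t_k)|\le\eta. \tag{21}$$
Define $\tilde y_0=y_0$, $\tilde t_k=\Phi(\tilde y_k,u_k)$ and $\tilde y_{k+1}=\Gamma_k(\tilde t_k)$. Then $\theta(\tilde y_k)=\theta(\tilde t_k)=\theta(y_0)$, which is almost surely positive.

Let $s_k,s'_k\in\{-1,1\}$ be the slopes of $\Phi(\cdot,u_k)$ at $\tilde y_k$ and of $\Gamma_k$ at $\tilde t_k$. Let $\tau_k\in[0,1]$ be the midpoint of the cell containing $\tilde t_k$. Put
$$e_k=\prod_{i<k}s_is'_i,\qquad Q_k=\sum_{i<k}e_is_i\tau_i,\qquad H=\epsilon\max_{k\le N}|Q_k|+N(\epsilon d+\eta).$$
We claim that, if $H+\epsilon<\theta(y_0)$, then
$$|e_k(y_k-\tilde y_k)+\epsilon Q_k|\le k(\epsilon d+\eta),\qquad0\le k\le N. \tag{22}$$

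This is clear for $k=0$. If it holds for some $k<N$, then $|y_k-\tilde y_k|\le H$. Hence $y_k$ lies in the cell of $\tilde y_k$, and both $t_k$ and $(1-\epsilon)t_k$ lie in the cell of $\tilde t_k$. Consequently,
$$\Gamma_k((1-\epsilon)t_k)=\tilde y_{k+1}+s'_k\big(s_k(y_k-\tilde y_k)-\epsilon t_k\big).$$
Multiply by $e_{k+1}$, and use (21) and $|t_k-\tau_k|\le d$. This gives (22) for $k+1$. In particular,
$$H+\epsilon<\theta(y_0)\quad\Longrightarrow\quad\max_{k\le N}|\theta(y_k)-\theta(y_0)|\le H. \tag{23}$$

2) *Cancellation in $Q_k$.* Call $k$ a renewal time if $u_k$ lies in a tile of generation $j$. These events are independent, with probability $(\Lambda_j-\Lambda_{j-1})/\Lambda_j=1-\lambda_j\ge1/m_j$. At a renewal time, let $\zeta_k=\pm1$ indicate the first or second label.

Condition further on $y_0$, all noise variables, the tiles of all inputs, and the labels at all other times. The $\zeta_k$ are then independent fair signs. At a renewal time the tile is a single $d$-cell, and it is the cell of $\tilde t_k$ for either label. By induction, the conditioning fixes the cells of all $\tilde y_k$ and $\tilde t_k$. It therefore fixes $\tau_k$ and $s'_k$, and it fixes $s_k$ apart from the factor $\zeta_k$ at renewal times.

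Cut $\{0,\ldots,N-1\}$ into blocks by starting a new block at each renewal time. Denote their lengths by $\ell_0\ge0,\ell_1,\ldots$. The sign $e_is_i$ is a fixed sign times the product of the $\zeta_k$ over the renewal times $k\le i$. These products are constant on each block, and they are independent fair signs on blocks $1,2,\ldots$.

The initial block and an incomplete last block contribute at most $2\max_i\ell_i$ to $|Q_k|$. Doob's $L^2$ inequality applies to the sum over the complete blocks. So the conditional expectation of $\max_k|Q_k|$ is at most $4(\sum_i\ell_i^2)^{1/2}$.

Two times $k,k'$ share a block with probability at most $(1-1/m_j)^{|k-k'|}$. Hence $\mathbf E\sum_i\ell_i^2\le2Nm_j$, and (20) gives
$$\mathbf E\max_{k\le N}|Q_k|\le6\sqrt{Nm_j}\le6N\delta_j.$$

3) *Conclusion.* By (17) and (20),
$$\mathbf EH\le30N\delta_j/m_{j+1}=o(d).$$
Since $N\delta_j\ge1$, we also have $\epsilon\le N\epsilon\delta_j=o(d)$. Thus $(H+\epsilon+h_j)/d\to0$ in probability. By (23), a visit within $h_j$ of $y^*$ requires
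$$\theta(y_0)\le H+\epsilon\qquad\text{or}\qquad|\theta(y_0)-\theta(y^*)|\le H+h_j.$$
Both probabilities tend to zero, because $\theta(y_0)/d$ is uniform on $[0,1/2]$. □

*Proof of Theorem III.2:* We choose the parameters of Example 3 inductively. Suppose that $m_j$ and $\delta_{j-1}$ are known. For a candidate $N\ge m_j$, put $m_{j+1}=2^jN+1$, and let $l_j$ be the least positive integer for which
$$m_j^2\delta_j\le\rho(m_{j+1}). \tag{24}$$
For large $N$ we have $l_j\ge m_j$. Minimality and (12) then give
$$\delta_j\ge\frac{\rho(m_{j+1})}{2m_j^2}\ge\frac{\gamma^{j+1}\rho(N)}{2m_j^2}.$$
Now $\rho(N)/r_N$ is unbounded, and $Nr_N^2\to\infty$ by (1). We can therefore fix $N=N_j$ so that $\delta_j\ge jr_{N_j}$ and $N_j\delta_j^2\ge m_j$. Then (16) holds, and (20) holds with $h_j=Cr_{N_j}$ for every constant $C>0$.

We next verify stability. Let $\Delta_k$ be the supremum of the distances after $k$ steps between equally driven solutions of (14) that start within distance one. It is nonincreasing, because $g$ is $1$-Lipschitz in $y$. By (18),
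$$|g(y,u)-g(y',u)|\le\Lambda_{j-1}|y-y'|+2\eta_{j-1},\qquad j\ge1.$$
Iterating $k$ times and using (17) and (24), we obtain
$$\Delta_{2k}\le e^{-k/m_j}\Delta_k+4m_j^2\delta_j\le e^{-k/m_j}\Delta_k+4\rho(m_{j+1}).$$
Fix a positive integer $p$ with $\exp(-2^p)\le\gamma/2$. For $k\ge2^pm_1$, choose $j$ with $2^pm_j\le k<2^pm_{j+1}$. By (12),
$$\frac{\Delta_{2k}}{\rho(2k)}\le\frac12\,\frac{\Delta_k}{\rho(k)}+4\gamma^{-p-1}.$$
Thus $\Delta_k/\rho(k)$ is bounded along the powers of two. By monotonicity and (12), it is bounded for all $k$.

By (12) and (15), the system (13) is $C_2\rho$-stable on $\mathbb R^{2n}$ for some $C_2$. Dividing its output and noise by $C_2$ gives a $\rho$-stable system of the form (2). This system has properties 1) and 2), and Lemma IV.1 gives 3).

For 4), let $x_1$ be the first coordinate of $x$. If $S_{N_j}(x)>0$, then one of the $n$ unscaled copies of (14) comes within $C_2Ar_{N_j}$ of $C_2x_1$ during its first $N_j$ steps. By Lemma IV.2 and a union bound over the copies, the probability of this event tends to zero. □

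## V. Discussion

The results have some limits, each of which suggests a further question.

- The necessity in Corollary III.1 concerns a class of systems. An individual system that forgets more slowly may still be identified, for example because smooth noise makes it uniformly ergodic. We do not know whether the regularity condition (12) can be dropped.
- In Theorem III.2, the density is bounded everywhere and constant near the points of an open set. This is more than Theorem III.1 requires there. We do not claim that the density is Lipschitz in the outputs on the whole space, as is assumed in [4].
- Let $\rho(k)=k^{-\beta}$ with $\beta<1/(2n)$, and let (1) hold. Convergence is guaranteed if $N^\beta r\to\infty$, and it can fail if $\liminf_NN^\beta r=0$. For a fixed system, the case of a finite positive lower limit is not settled here.
- Assumption II.1 is uniform over $\mathcal Z$. This suits the bounded setting of [4], but it does not cover all ergodic systems on unbounded state spaces, such as those treated in [16]–[18]. Faster rates for smoother $f$, by local polynomial estimates, are also not considered.

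## VI. Concluding Remarks

For iid input, iid sub-Gaussian noise and a steady-state density that is locally bounded above and away from zero, the exponential stability required in [4] can be replaced by forgetting at the rate $k^{-1/(2n)}$, with no change in the bandwidth conditions. No slower regular rate gives the same guarantee. Over Lipschitz systems that forget at the rate $k^{-\beta}$, the pointwise accuracy available from independent data is retained exactly when $\beta\ge1/(2n+2)$. Below that exponent, the best attainable error is of order $N^{-\beta}$, the size of the memory that remains at the end of the experiment.
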